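# The shape of Henig proper fronts for multiobjective fractional programming problems via Zygmund variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which sets can consist of Henig properly efficient values of a multiobjective fractional programming problem with convex numerators and concave denominators. For two objectives we determine all such curves: they are the decreasing graphs whose slope is locally bounded, locally bounded away from zero and locally of finite Zygmund variation. This is obtained by comparing the multipliers attached to two different solutions. For any number of objectives, a Zygmund condition on the gradient is sufficient and an integral form of it is necessary. For four or more objectives, a generic polyhedral surface occurs exactly when its convex and concave creases never meet. Two examples exhibit a front that is nowhere twice differentiable, and a polyhedral surface that lies in the proper front of no problem with three objectives. No constraint qualification is used.

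## 1 Introduction

Multiobjective fractional programming compares decisions through several ratios, such as costs per unit of output (see Stancu-Minasian [1]). The decision maker sees the front, that is, the set of efficient values, and chooses among its properly efficient points, where the trade-offs are bounded. For a convex problem the front lies on a convex hypersurface. A fractional problem becomes convex after the parametric reduction, but the reduced problem changes with the solution under study. Moustaid-Laghdir-Dali-Rikouane [2] used this reduction to attach positive multipliers to each Henig properly efficient solution, without constraint qualification. Their work suggests the following question: what does this convexity, available one point at a time, impose on the front as a whole?

For two linear fractional objectives on a polyhedron, the front is a piecewise linear fractional curve (see Choo-Atkins [3] and Malivert-Popovici [4]). For nonlinear data, the structural results known to us are topological and use only generalized convexity of the objectives (see [5, 6]). The distinction between efficient and properly efficient solutions of linear fractional problems is studied by Huong-Yen [7]. We know of no earlier description of the fronts that can occur for convex numerators and concave denominators.

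The purpose of this paper is to give such a description. Firstly, we determine all the curves that occur for two objectives, and we realize each of them with linear numerators and denominators on a closed convex set. The answer involves the Zygmund variation, which Hu-Sullivan [8] used to control the cross-ratio distortion of circle diffeomorphisms. Secondly, for any number of objectives, we give a necessary and a sufficient smoothness condition, both of order two. Thirdly, we classify the generic polyhedral fronts for four or more objectives. We do not describe all fronts for three or more objectives, but we show that, unlike for two objectives, no vector space of functions describes them.

Section 2 collects the definitions and the properties of the Zygmund variation. Section 3 turns the question into a system of inequalities between pairs of points. Section 4 contains the characterizations and ends with two examples.

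## 2 Preliminaries and basic definitions

Products, quotients and powers of vectors are taken componentwise. We write $\mathbf 1$ for the vector of ones, $e_i$ for the coordinate vectors and $\mathbb R^m_{++}$ for the interior of $\mathbb R^m_+$. We put $\Delta_hy(t):=y(t+h)-y(t)$.

Let $S$ be a nonempty closed convex subset of a real reflexive Banach space $X$. This covers the feasible sets considered in [2]. For $m\ge2$, let $f_i,-g_i:X\to\mathbb R$ $(i=1,\dots,m)$ be convex and lower semicontinuous, with $f_i\ge0$ and $g_i>0$ on $S$. We consider
$$
(P)\qquad \inf_{x\in S} r(x),\qquad r(x):=\Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\Big).
$$

**Definition 1.** A point $\nu$ of a set $\Omega\subset\mathbb R^m$ is *efficient* if $(\Omega-\nu)\cap(-\mathbb R^m_+)\subset\{0\}$. It is *Henig properly efficient* if the same holds with $\mathbb R^m_+$ replaced by some convex cone whose interior contains $\mathbb R^m_+\setminus\{0\}$. The *front* and the *proper front* of $(P)$ are the sets of efficient and of Henig properly efficient points of $r(S)$. A set $\Sigma\subset\mathbb R^m_+$ is *realizable* if it is contained in the proper front of some problem $(P)$.

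We recall two classical facts on proper efficiency (see Henig [9] and Geoffrion [10]).

**Theorem 1.** *A point $\nu\in\Omega$ is Henig properly efficient if and only if there is $N>0$ such that*
$$
\max_i(-h_i)\le N\max_i h_i\qquad\text{for all }h\in\Omega-\nu. \tag{1}
$$
*In that case, if $\Omega+\mathbb R^m_+$ is convex, some $\lambda\in\mathbb R^m_{++}$ satisfies $\langle\lambda,h\rangle\ge0$ for all $h\in\Omega-\nu$.*

Note that (1) implies $\max_ih_i\ge0$, and that it remains true when components of $h$ are increased. We also need the Tietze-Nakajima theorem (see Valentine [11]).

**Theorem 2.** *A closed connected set $B\subset\mathbb R^d$ is convex if each of its points has a neighbourhood whose intersection with $B$ is convex.*

The next notions are taken from Hu-Sullivan [8], except that we do not assume continuity.

**Definition 2.** Let $y$ be a bounded function on a compact interval $J$. Its *Zygmund variation* $Z(y;J)$ and its *quadratic variation* $Q(y)^2$ are
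$$
Z(y;J):=\sup\sum_k\Big|y(a_k)-2y\Big(\frac{a_k+b_k}2\Big)+y(b_k)\Big|,\qquad Q(y)^2:=\sup\sum_k|y(b_k)-y(a_k)|^2,
$$
the suprema being taken over finite families of nonoverlapping intervals $[a_k,b_k]\subset J$. The *chord* of $y$ on $J$ is the affine function that agrees with $y$ at the ends of $J$.

Clearly $Z(y;\cdot)$ is superadditive and $Q$ is a seminorm. In the following lemma, the first assertion is a case of Whitney's inequality [12]. The second was left as a question in [8, Section 5]. We deduce it from the classical piecewise polynomial approximation of functions of bounded higher order variation (see Brudnyi [13] for the general theory).

**Lemma 1.** *Let $y$ be bounded on $J=[a,b]$, with $Z:=Z(y;J)<\infty$.*

1. *The chord $\ell$ of $y$ satisfies $|y-\ell|\le Z$ on $J$.*
2. *$Q(y)\le41\max(Z,\|y\|_\infty)$. In particular, $y$ has one-sided limits everywhere and at most countably many discontinuities.*
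3. *If $\Phi$ is $C^2$ on a compact interval containing $y(J)$, then $Z(\Phi\circ y;J)\le\|\Phi'\|_\infty Z+\frac14\|\Phi''\|_\infty Q(y)^2$.*
4. *$\int_a^{b-2h}|\Delta_h^2y|\le2hZ$ for $0<2h\le b-a$.*

*Proof.* 1. Each $t\in J$ is the midpoint of a subinterval with one end at $a$ or $b$. Hence $2|(y-\ell)(t)|\le\|y-\ell\|_\infty+Z$, and we take the supremum over $t$.

2\. We may assume $\max(Z,\|y\|_\infty)=1$. The function $V(t):=Z(y;[a,t])$ is nondecreasing, and $Z(y;[s,t])\le V(t)-V(s)$. For $k\ge0$, the sets $\{j2^{-k}\le V<(j+1)2^{-k}\}$ partition $J$ into at most $2^{k+1}$ intervals, and these partitions are nested. On each compact subinterval of a piece, $y$ is within $2^{-k}$ of its chord. Exhausting the piece and taking a convergent subsequence of chords, we get an affine function within $2^{-k}$ of $y$ on the whole piece. This defines $y_k$ with $\|y-y_k\|_\infty\le2^{-k}$.

Put $y_{-1}:=0$. The function $y_k-y_{k-1}$ is affine on each piece and bounded by $3\cdot2^{-k}$, so its total variation is at most $24$. Therefore $Q(y_k-y_{k-1})^2\le24\cdot6\cdot2^{-k}$, and $Q(y)\le12\sum_{k\ge0}2^{-k/2}<41$.

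3\. Sum the inequality
$$
|\Phi(s)-2\Phi(u)+\Phi(t)|\le\|\Phi'\|_\infty|s-2u+t|+\tfrac14\|\Phi''\|_\infty|t-s|^2 .
$$

4\. For $s\in[a,a+2h)$, the intervals $[s+2kh,s+2(k+1)h]$ contained in $J$ do not overlap. Thus $\sum_k|\Delta^2_hy(s+2kh)|\le Z$, and we integrate in $s$. ∎

## 3 Multiplier systems on the Henig proper front

Our aim in this section is to eliminate the decision space. We start from the multiplier rule that underlies the necessary conditions of [2].

**Lemma 2.** *If $\nu=r(\bar x)$, with $\bar x\in S$, belongs to the proper front of $(P)$, then some $\lambda\in\mathbb R^m_{++}$ satisfies $\langle\lambda,f(x)-\nu g(x)\rangle\ge0$ for all $x\in S$.*

*Proof.* The components of $\varphi:=f-\nu g$ are convex and vanish at $\bar x$. Choose $c$ with $c^{-1}<g_i(\bar x)<c$ for all $i$. Let $x\in S$ and $x_t:=\bar x+t(x-\bar x)$. The $g_i$ are continuous on lines, so the same bounds hold at $x_t$ for small $t>0$. From $\varphi(x_t)\le t\varphi(x)$ and (1) we get
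$$
t\max_i(-\varphi_i(x))\le\max_i(-\varphi_i(x_t))\le c^2N\max_i\varphi_i(x_t)\le c^2Nt\max_i\varphi_i(x).
$$
It remains to apply Theorem 1 to $\varphi(S)$ at the point $0$. ∎

The converse, which is asserted in [2], needs some control of the denominators. For $r(x)=(1-x_2,\;x_2/(1+x_1))$ on $\mathbb R_+\times[0,1]$, the multiplier $(1,1)$ works at $\bar x=0$ although (1) fails. We therefore keep track of bounds.

**Definition 3.** A *multiplier system* on $\Sigma\subset\mathbb R^m_+$ is a pair of maps $\lambda,\gamma:\Sigma\to\mathbb R^m_{++}$ such that
$$
\langle\lambda(\nu)\gamma(\mu),\mu-\nu\rangle\ge0\qquad\text{for all }\mu,\nu\in\Sigma. \tag{2}
$$
It is *bounded* if both maps take their values in $[A^{-1},A]^m$ for some $A\ge1$.

The reconstruction of a problem from such inequalities is in the spirit of Afriat's construction in demand theory [14].

**Theorem 3.** *Every realizable set carries a multiplier system. Conversely, a bounded set $\Sigma\subset\mathbb R^m_+$ with a bounded multiplier system is realized by $f(a,b)=a$ and $g(a,b)=b$ on the compact set*
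$$
S_\Sigma:=\overline{\operatorname{conv}}\,\{(\gamma(\mu)\mu,\gamma(\mu)):\mu\in\Sigma\}\subset\mathbb R^m\times\mathbb R^m .
$$

*Proof.* If $\Sigma$ lies in the proper front of $(P)$, choose for each $\mu\in\Sigma$ a point $x_\mu\in S$ with $r(x_\mu)=\mu$. Put $\gamma(\mu):=g(x_\mu)$ and take $\lambda(\nu)$ from Lemma 2. The inequality of that lemma at $x_\mu$ is (2).

Conversely, let $\nu\in\Sigma$. The relations $a\ge0$, $b\in[A^{-1},A]^m$ and
$$
\langle\lambda(\nu),a-\nu b\rangle\ge0 \tag{3}
$$
hold at the generators of $S_\Sigma$, hence on $S_\Sigma$. For $h=a/b-\nu$, (3) says that a combination of the $h_i$ with weights in $[A^{-2},A^2]$ is nonnegative. This gives (1) with $N=mA^4$. ∎

From now on, $d:=m-1$, the set $\Sigma$ is the graph of a function $v:U\to\mathbb R_+$ with $U\subset\mathbb R^d_+$, and
$$
w:=-v .
$$
After dividing $\lambda$ and $\gamma$ by their last components, a multiplier system becomes a pair $\lambda,\gamma:U\to\mathbb R^d_{++}$ such that
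$$
w(q)-w(p)\le\langle\lambda(p)\gamma(q),q-p\rangle\qquad\text{for all }p,q\in U. \tag{4}
$$
It forces $w$ to be *strictly increasing*: $w(q)<w(p)$ whenever $q\le p$ and $q\ne p$. The next lemma shows that a quadratic error in (4) can be removed.

**Lemma 3.** *Let $U$ be compact and let $w$ be continuous and strictly increasing. Suppose that $\lambda,\gamma:U\to[A^{-1},A]^d$ satisfy (4) with $C|q-p|^2$ added to the right-hand side, where $C>0$. Then the graph of $v$ is realizable.*

*Proof.* Append the last component $1$ to $\lambda$ and $\gamma$. For $\mu,\nu\in\Sigma$ and $h=\mu-\nu$, we have $\langle\lambda(\nu)\gamma(\mu),h\rangle\ge-C|h|^2$. Replace $\lambda_i(\nu)$ by $\lambda_i(\nu)e^{-\kappa\nu_i}$ and $\gamma_i(\mu)$ by $\gamma_i(\mu)e^{\kappa\mu_i}$. The left-hand side of (2) becomes
$$
\sigma:=\sum_{i=1}^m\lambda_i(\nu)\gamma_i(\mu)e^{\kappa h_i}h_i .
$$
Let $\delta:=1/(2CA^2)$ and $\kappa\ge1/\delta$. For $|t|\le\delta$ we have
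$$
(e^{\kappa t}-1)t\ge\tfrac12\min(\kappa t^2,|t|)\ge CA^2t^2 .
$$
Hence $\sigma\ge0$ when $\|h\|_\infty\le\delta$.

Since $w$ is strictly increasing, $\max_ih_i>0$ whenever $\mu\ne\nu$. By compactness, there is $\eta>0$ such that $\max_ih_i\ge\eta$ whenever $\|h\|_\infty\ge\delta$. For such pairs,
$$
\sigma\ge A^{-2}\eta e^{\kappa\eta}-mA^2\operatorname{diam}\Sigma,
$$
which is positive for large $\kappa$. Theorem 3 now applies. ∎

We turn to the local consequences of (4). Let $\Lambda(p)$ and $\Gamma(p)$ be the sets of all limits of $\lambda(p_k)$ and of $\gamma(p_k)$ with $p_k\to p$, constant sequences being allowed. The second assertion below is analogous to the marginal value formula of Mills for matrix games [15].

**Lemma 4.** *Suppose that (4) holds on an open set $U$.*

1. *The components of $\lambda$ and $\gamma$ lie locally between two positive constants, and $w$ is locally Lipschitz. The maps $\Lambda$ and $\Gamma$ have closed graphs, and (4) holds with any elements of $\Lambda(p)$ and $\Gamma(q)$ in place of $\lambda(p)$ and $\gamma(q)$.*
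2. *All directional derivatives of $w$ exist, and*
$$
w'(p;h)=\min_{\lambda\in\Lambda(p)}\max_{\gamma\in\Gamma(p)}\langle\lambda\gamma,h\rangle=\max_{\gamma\in\Gamma(p)}\min_{\lambda\in\Lambda(p)}\langle\lambda\gamma,h\rangle .
$$
3. *Let $F\subset U$ be a relatively open convex set on which $w-\langle n,\cdot\rangle$ is constant. For $p$ in a dense subset of $F$, we have $\lambda\gamma-n\perp F-F$ for all $\lambda\in\Lambda(p)$ and $\gamma\in\Gamma(p)$.*

*Proof.* 1. Suppose $p+[-2\delta,2\delta]^d\subset U$, and put $p^\pm:=p\pm2\delta\mathbf 1$. For $\|q-p\|_\infty\le\delta$, apply (4) to the pairs $(p^+,q)$ and $(q,p^-)$. Since $w$ is increasing, both $\delta\langle\lambda(p^+),\gamma(q)\rangle$ and $\delta\langle\lambda(q),\gamma(p^-)\rangle$ are at most $w(p^+)-w(p^-)$. So $\lambda$ and $\gamma$ are locally bounded, $w$ is locally Lipschitz by (4), and (4) passes to limits. The graphs of $\Lambda$ and $\Gamma$ are closed by construction.

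For $\gamma\in\Gamma(p)$ we obtain
$$
0<w(p)-w(p-\delta e_i)\le\delta\,\lambda_i(p-\delta e_i)\,\gamma_i ,
$$
so $\Gamma(p)\subset\mathbb R^d_{++}$. The pair $(p,p+\delta e_i)$ gives $\Lambda(p)\subset\mathbb R^d_{++}$ in the same way. The local lower bounds follow.

2\. Let $L$ be a limit of $(w(p+t_kh)-w(p))/t_k$ with $t_k\downarrow0$. Along a subsequence, $\lambda(p+t_kh)\to\bar\lambda\in\Lambda(p)$ and $\gamma(p+t_kh)\to\bar\gamma\in\Gamma(p)$. By (4),
$$
\langle\bar\lambda\gamma,h\rangle\le L\le\langle\lambda\bar\gamma,h\rangle\qquad(\lambda\in\Lambda(p),\ \gamma\in\Gamma(p)).
$$
Thus $\min\max\le L\le\max\min$. Since always $\max\min\le\min\max$, the three numbers coincide.

3\. Fix a nonzero vector $e$ parallel to $F$ and $\epsilon>0$. Let $B$ be the set of $p\in F$ for which some $\lambda^p\in\Lambda(p)$ and $\gamma^p\in\Gamma(p)$ satisfy $\langle\lambda^p\gamma^p-n,e\rangle\ge\epsilon$. This set is closed in $F$.

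Suppose that $B$ contains a nondegenerate compact segment parallel to $e$. The vectors $\lambda^p$ and $\gamma^p$ are bounded on it. So it contains distinct points $p,q$ with $\gamma^p$ and $\gamma^q$ so close that $\langle\lambda^p\gamma^q-n,e\rangle$ and $\langle\lambda^q\gamma^p-n,e\rangle$ are both positive. Label them so that $q=p-se$ with $s>0$. Then (4) gives $0\le-s\langle\lambda^p\gamma^q-n,e\rangle$, a contradiction.

Hence $B$ is nowhere dense in $F$. We conclude by Baire's theorem, taking $\epsilon=1/k$ and letting $\pm e$ run through a basis of the direction space of $F$. ∎

## 4 Characterizations of Henig proper fronts

We begin with two objectives, for which the answer is complete.

**Theorem 4.** *Let $I\subset\mathbb R_+$ be a nondegenerate interval and let $v:I\to\mathbb R_+$. The following assertions are equivalent.*

*(i) The graph of $v$ is realizable.*

*(ii) The graph of $v$ carries a multiplier system.*

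*(iii) There is a function $\phi$ on $I$ such that $v(s)-v(t)=\int_s^t\phi$ for all $s,t\in I$ and, on every compact interval $J\subset I$,*
$$
0<\inf_J\phi\le\sup_J\phi<\infty,\qquad Z(\phi;J)<\infty .
$$

*(iv) The graph of $v$ is both the front and the proper front of a problem $(P)$ with $X=\mathbb R^5$ and linear $f_i,g_i$.*

*If $I$ is compact, the feasible set in (iv) can be chosen compact.*

*Proof.* It is clear that (iv) implies (i), and (i) implies (ii) by Theorem 3.

For $s<t$, put $D(s,t):=(w(t)-w(s))/(t-s)$. Then (4) reads
$$
\lambda(t)\gamma(s)\le D(s,t)\le\lambda(s)\gamma(t).
$$
Every pair of positive functions can be written as $\lambda=e^{-M}/y$, $\gamma=e^M/y$ with $y>0$. In these terms, (4) means that $D>0$ and
$$
\big|\log\big(y(s)y(t)D(s,t)\big)\big|\le M(t)-M(s)\qquad(s<t). \tag{5}
$$

(ii) $\Rightarrow$ (iii). By (5), $M$ is nondecreasing. Let $s<t$, $0<\theta<1$ and $u=(1-\theta)s+\theta t$. Multiplying the identity $D(s,t)=\theta D(s,u)+(1-\theta)D(u,t)$ by $y(s)y(u)y(t)$, we get
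$$
y(u)\,[y(s)y(t)D(s,t)]=\theta y(t)\,[y(s)y(u)D(s,u)]+(1-\theta)y(s)\,[y(u)y(t)D(u,t)].
$$
Each bracket lies in $[e^{-\delta},e^\delta]$, where $\delta:=M(t)-M(s)$. Hence the chord $\ell$ of $y$ on $[s,t]$ satisfies
$$
e^{-2\delta}\ell\le y\le e^{2\delta}\ell\qquad\text{on }[s,t].
$$
In particular, $y$ lies between two positive constants on each $J=[a,b]\subset I$. The function $\delta\mapsto e^{2\delta}-1$ is superadditive on $\mathbb R_+$, so we also get
$$
Z(y;J)\le2\big(e^{2(M(b)-M(a))}-1\big)\sup_Jy. \tag{6}
$$
By Lemma 1, $\phi:=y^{-2}$ has finite Zygmund variation on $J$. By (5), $w$ is Lipschitz on $J$ and $w'=\phi$ wherever $y$ and $M$ are continuous, hence outside a countable set. This proves (iii).

(iii) $\Rightarrow$ (iv). We first construct a multiplier system. Put $y:=\phi^{-1/2}$, which has locally finite Zygmund variation by Lemma 1, and let $\varepsilon(s,t)$ be the left-hand side of (5). For $C^1$ functions, this quantity was estimated in terms of the Zygmund and quadratic variations by Hu-Sullivan [8, Section 2]. Here we argue directly.

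Let $[s,t]$ lie in a compact interval $J\subset I$, let $c:=\inf_Jy$, and let $\ell$ be the chord of $y$ on $[s,t]$. By Lemma 1, $|\log(y/\ell)|\le Z(y;[s,t])/c$ on $[s,t]$. Moreover,
$$
D(s,t)=\frac1{t-s}\int_s^ty^{-2},\qquad \frac1{y(s)y(t)}=\frac1{t-s}\int_s^t\ell^{-2}.
$$
Therefore $\varepsilon(s,t)\le2Z(y;[s,t])/c$. Consequently $V(J):=\sup\sum_k\varepsilon(s_k,t_k)$, taken over nonoverlapping subintervals of $J$, is finite. It is also superadditive.

Fix $t_0\in I$, and write $I$ as an increasing union of compact intervals $I_k$ containing $t_0$. Let $k(t)$ be the least $k$ with $t\in I_k$, and let $J_t$ be the segment between $t_0$ and $t$. Put
$$
M(t):=\operatorname{sgn}(t-t_0)\,\big(V(J_t)+V(I_{k(t)})\big).
$$
If $s<t_0<t$, then (5) holds because $[s,t]$ lies in $I_{k(s)}$ or in $I_{k(t)}$. In the other cases it follows from superadditivity. We have obtained a multiplier system that is bounded over each $I_k$.

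Let $S_k\subset\mathbb R^4$ be the set given by Theorem 3 for the graph over $I_k$. These sets increase, so their union $S_\infty$ is convex. If $(a,b)\in S_k$, then $t:=a_1/b_1$ belongs to $I_k$, and (3) at $\nu=(t,v(t))$ gives $a_2/b_2\ge v(t)$. Thus $r(S_\infty)$ contains the graph of $v$ and is contained in its epigraph. Since $v$ is strictly decreasing, the efficient points of $r(S_\infty)$ form exactly the graph.

To obtain (1) at $(t,v(t))$, it suffices to bound $D(t,s)$ from above for $s>t$, and $D(s,t)$ away from zero for $s<t$. For $|s-t|\le\rho$, with $\rho$ small, this follows from the bounds on $\phi$. For $s>t+\rho$ we have $D(t,s)\le v(t)/\rho$. For $0\le s<t-\rho$ we have $D(s,t)\ge(v(t-\rho)-v(t))/t$. So every point of the graph is properly efficient.

If $I$ is compact, we take $I_k=I$ and $S=S_1\times\{0\}$. Otherwise, we put $\tau_k:=k(1+\max_{z\in S_k}|z|)$ and
$$
S:=\overline{\operatorname{conv}}\ \bigcup_kS_k\times\{\tau_k\}\subset\mathbb R^5 .
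$$
It remains to check that $S$ projects onto $S_\infty$. By Carathéodory's theorem, a point of $S$ is a limit of convex combinations $\sum_{j=1}^6\theta_j(z_j,\tau_{k_j})$ with $z_j\in S_{k_j}$. Along a subsequence, each $k_j$ is constant or tends to infinity. In the second case $\theta_j(1+|z_j|)\to0$, because $\theta_j\tau_{k_j}$ is bounded. The projection of the limit therefore lies in one of the compact convex sets $S_k$. ∎

In particular, these curves have one-sided tangents everywhere and at most countably many corners. Theorem 4 also governs the whole front of every problem with two objectives and a bounded feasible set.

**Proposition 1.** *Let $m=2$ and let $S$ be bounded. After removal of at most two points, the front of $(P)$ is either empty or the graph, over an open interval, of a function satisfying (iii).*

*Proof.* The set $S$ is weakly compact, and the $r_i$ have closed convex sublevel sets in $S$. So we may put
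$$
a:=\min_Sr_1,\qquad b:=\min\{r_1(x):x\in\operatorname{argmin}_Sr_2\},\qquad v(t):=\min\{r_2(x):x\in S,\ r_1(x)\le t\}.
$$
Every efficient value has the form $(t,v(t))$ with $a\le t\le b$.

Let $a<t<b$. The convex system $f_1-tg_1<0$, $f_2-v(t)g_2<0$ has no solution in $S$. By separation, there is a nonzero $\lambda\in\mathbb R^2_+$ with
$$
\lambda_1(f_1-tg_1)+\lambda_2(f_2-v(t)g_2)\ge0\quad\text{on }S.
$$
Here $\lambda_2>0$ because $t>a$, and $\lambda_1>0$ because $v(t)>\min_Sr_2$. Hence a point $x_t$ attaining $v(t)$ satisfies $r(x_t)=(t,v(t))$, and this value is efficient. The vectors $\lambda$ and $g(x_t)$ form a multiplier system over $(a,b)$, and Theorem 4 applies. ∎

For an arbitrary number of objectives, we obtain the following smoothness conditions.

**Theorem 5.** *Let $U\subset\mathbb R^d_+$ be open and convex, and let $v:U\to\mathbb R_+$.*

1. *If the graph of $v$ is realizable, then $v$ is locally Lipschitz and directionally differentiable, and for every compact $K\subset U$,*
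$$
\int_K|\Delta^3_{te_i}v|=O(t^2)\qquad(t\downarrow0,\ i=1,\dots,d).
$$
2. *Suppose that $v$ is $C^1$ with negative partial derivatives and that, for every compact convex $K\subset U$, there is $C$ such that*
$$
\Big|\nabla v(p)-2\nabla v\Big(\frac{p+q}2\Big)+\nabla v(q)\Big|\le C|q-p|\qquad(p,q\in K).
$$
*Then the graph of $v$ over every compact subset of $U$ is realizable.*

*Proof.* 1. Theorem 3 and Lemma 4 give the first two properties. For the estimate, it suffices to work in a compact box contained in $U$, where $\lambda$ and $\gamma$ take their values in some $[A^{-1},A]^d$. On a segment parallel to $e_i$, (4) is the one-dimensional system for $\lambda_i$ and $\gamma_i$. By (6) and Lemma 1, $w$ is there a primitive of a function $\phi$ whose Zygmund variation is at most a constant $C_A$ depending only on $A$. We have $\Delta_t^3w(s)=\int_s^{s+t}\Delta_t^2\phi$. So the last assertion of Lemma 1 bounds the integral of $|\Delta_t^3w|$ along the segment by $2C_At^2$. We conclude by Fubini's theorem.

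2\. We may assume that the compact set is convex. Let $G:=\nabla w$. Apply the first assertion of Lemma 1 to $t\mapsto\langle G(p+t(q-p)),q-p\rangle$ on $[0,1]$ and integrate. This gives
$$
w(q)-w(p)\le\tfrac12\langle G(p)+G(q),q-p\rangle+C|q-p|^2 .
$$
Iterating the inequality $|G(p+h)-G(p)|\le\frac12|G(p+2h)-G(p)|+C|h|$ yields the classical fact that $G$ is locally Hölder continuous with exponent $1/2$. Put $\lambda=\gamma:=G^{1/2}$. Then
$$
\tfrac12\big(G(p)+G(q)\big)-\lambda(p)\gamma(q)=\tfrac12\big(G(p)^{1/2}-G(q)^{1/2}\big)^2=O(|q-p|).
$$
So (4) holds up to a quadratic error, and Lemma 3 applies. ∎

In the notation of Besov spaces, the two smoothness conditions are local membership in $B^2_{1,\infty}$ and in $B^2_{\infty,\infty}$. Piecewise affine functions satisfy the first but in general not the second. Theorem 4 shows that every strictly decreasing polygonal curve is realizable. With more objectives an algebraic obstruction appears.

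Let $U$ be open and convex. Suppose that $w$ is continuous and is affine on each chamber of a finite arrangement of hyperplanes, with all gradients in $\mathbb R^d_{++}$. *Faces* will be the relatively open faces of the arrangement, intersected with $U$. A *crease* is a face of dimension $d-1$ across which the gradient changes. It is *convex* or *concave* according to the behaviour of $w$ near it.

We say that the gradients are in *general position* if, for distinct gradients $n,n',n''$ and with $\alpha:=n'/n-\mathbf 1$, $\beta:=n''/n-\mathbf 1$,
$$
\alpha,\ \alpha^2\ \text{ are linearly independent},\qquad \alpha,\ \beta,\ \alpha\beta\ \text{ are linearly independent}. \tag{7}
$$
The first condition is imposed on all pairs and the second on all triples. For $d\ge3$, they exclude only a proper algebraic set of families of gradients, as the choice $\alpha=(1,2,\dots,d)$, $\beta=\alpha^2$ shows. The proof below counts dimensions of componentwise products, an argument familiar in coding theory (see Mirandola-Zémor [16]).

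**Theorem 6.** *Let $v=-w$ be as above. If each point of $U$ has a neighbourhood on which $v$ is convex or concave, then the graph of $v$ over every compact subset of $U$ is realizable. If $m\ge4$ and the gradients are in general position, the converse holds.*

*Proof.* Let $E_+$ and $E_-$ be the closures in $U$ of the unions of the convex and of the concave creases. The function $w$ is convex on any ball that misses $E_-$, and concave on any ball that misses $E_+$. So the local condition is equivalent to $E_+\cap E_-=\emptyset$.

Assume this condition, and let $K\subset U$ be compact. Choose a Lipschitz function $\theta:\mathbb R^d\to[0,1]$ equal to $1$ near $E_+\cap K$ and to $0$ near $E_-\cap K$. Let $n(p)$ be the gradient of $w$ on some chamber whose closure contains $p$, and put
$$
\lambda:=n^{1-\theta},\qquad\gamma:=n^\theta .
$$
Near a point of $E_+\cap K$, the function $w$ is convex and $\lambda(p)\gamma(q)=n(q)$, so (4) is the subgradient inequality. Near a point of $E_-\cap K$, it is concave and $\lambda(p)\gamma(q)=n(p)$, so (4) holds again. Near any other point of $K$, it is affine and $\lambda(p)\gamma(q)=n+O(|q-p|)$. By compactness, (4) holds on $K$ up to a quadratic error, and Lemma 3 applies.

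For the converse, suppose that $p_0\in E_+\cap E_-$. We shrink $U$ to a ball around $p_0$ that meets only the hyperplanes through $p_0$ and on which (4) holds.

*Step 1. Let a crease separate the gradients $n$ and $n'$, and let $p\in U$ lie in its closure. If the crease is convex, $\Gamma(p)$ contains two vectors with quotient $n'/n$. If it is concave, the same holds for $\Lambda(p)$.*

By the first assertion of Lemma 4, it suffices to treat a dense set of points of the crease. The crease is orthogonal to $n'-n=n\alpha$. So, by the third assertion, we may assume that
$$
\Lambda(p)\Gamma(p)\subset n(\mathbf 1+\mathbb R\alpha).
$$
Applying the same assertion to the two adjacent chambers and passing to the limit, we find $\lambda,\lambda'\in\Lambda(p)$ and $\gamma,\gamma'\in\Gamma(p)$ with $\lambda\gamma=n$ and $\lambda'\gamma'=n'$.

Every element of $\Lambda(p)$ then has the form $\lambda(\mathbf 1+s\alpha)$, and every element of $\Gamma(p)$ has the form $\gamma(\mathbf 1+t\alpha)$. Their product is $n(\mathbf 1+(s+t)\alpha+st\alpha^2)$, so $st=0$ by (7). Hence one of $\Lambda(p)$ and $\Gamma(p)$ is a singleton.

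If $\Gamma(p)$ is a singleton, $w'(p;\cdot)$ is concave by Lemma 4. So, for a convex crease, $\lambda=\lambda'$ and $\gamma'/\gamma=n'/n$. The concave case is symmetric.

*Step 2. No face $F$ of dimension $d-2$ lies in $E_+\cap E_-$.*

Otherwise, turning around $F$, we meet a convex crease and a concave crease consecutively. Let $n$ be the gradient between them, and let $n'$ and $n''$ be the gradients beyond them. If $n'=n''$, both creases lie in the hyperplane through $F$ orthogonal to $n'-n$. The region between them is then locally a half-space, and the two creases have the same type. Thus $n,n',n''$ are distinct.

By Lemma 4, there is $p\in F$ such that $\Lambda(p)\Gamma(p)$ lies in an affine plane. By Step 1, this set contains
$$
c,\qquad c(\mathbf 1+\alpha),\qquad c(\mathbf 1+\beta),\qquad c(\mathbf 1+\alpha)(\mathbf 1+\beta)
$$
for some $c\in\mathbb R^d_{++}$. So $\alpha,\beta,\alpha\beta$ are linearly dependent, contrary to (7).

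*Step 3.* Take $p_0$ as origin, and extend $w-w(p_0)$, the faces and the sets $E_\pm$ to $\mathbb R^d$ by positive homogeneity. Choose an affine plane $\Pi$ that crosses a convex crease and a concave crease transversally. After a small perturbation, $\Pi$ misses all faces of dimension less than $d-2$ and cuts the hyperplanes in pairwise nonparallel lines. By Step 2, the closed sets $\Pi\cap E_+$ and $\Pi\cap E_-$ are disjoint. So $W:=w|_\Pi$ is convex or concave near each point.

For each affine piece $\ell$ of $W$, let $B_\ell$ be the closure of the interior of $\{W=\ell\}$ in $\Pi$. On a small open disc around a point of $B_\ell$, the function $\ell$ supports the convex or concave function $W$. So $\{W=\ell\}$ meets this disc in a convex set with nonempty interior, which is therefore also the trace of $B_\ell$. By Theorem 2, the components of the sets $B_\ell$ are convex polygons. They are finite in number, cover $\Pi$ and have disjoint interiors.

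None of these polygons is the whole plane, and none is a strip, because the lines are pairwise nonparallel. Each of them therefore has a nonempty connected boundary. This boundary lies in $E_+\cup E_-$, hence entirely in $E_+$ or entirely in $E_-$. Both types of polygon occur, by the choice of $\Pi$. Two distinct polygons can meet only in common boundary points, so polygons of different types are disjoint. This contradicts the connectedness of $\Pi$. ∎

General position cannot be omitted. By adding one-dimensional inequalities (4), one sees that a sum $v_1(p_1)+\dots+v_d(p_d)$ of strictly decreasing polygonal functions is realizable over a compact box, although its convex and concave creases may cross.

We close with two examples. The first shows that the Zygmund condition of Theorem 5 cannot be replaced by any Hölder condition of exponent less than one. It also shows that Alexandrov's theorem on second derivatives of convex functions has no analogue for fractional fronts.

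**Example 1.** Let $1\le c_k\le k$ and
$$
\phi(t):=3+\sum_{k\ge1}c_k2^{-k}\cos(2^kt),\qquad v(t):=\int_t^{4\pi}\phi\qquad(0\le t\le4\pi).
$$
Then $1\le\phi\le5$, and $v$ is of class $C^{1,s}$ for every $s<1$. Its graph is realizable if and only if $(c_k)$ is bounded.

Indeed, if $(c_k)$ is bounded, then
$$
|\Delta_h^2\phi|\le\sum_kc_k2^{-k}\min(4,4^kh^2)=O(h),
$$
so $\phi$ has finite Zygmund variation and Theorem 4 applies. Conversely, if the graph is realizable, Theorem 4 and Lemma 1 give $\int_0^{2\pi}|\Delta^2_h\phi|\le Ch$ for $0<h\le\pi$. For $h=2^{-k}\pi$, the coefficient of $\cos(2^kt)$ in $\Delta_h^2\phi$ is $4c_k2^{-k}$. Hence $c_k\le C/4$.

For $c_k=1$, the function $\phi$ is nowhere differentiable (see Hardy [17]). Thus two linear fractional objectives on a compact convex set can have a $C^1$ front that is nowhere twice differentiable. No arc of this front is the graph of a difference of convex functions.

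**Example 2.** Let $m=3$ and
$$
w(p):=\operatorname{median}\,(4p_1+4p_2,\ 9p_1+3p_2,\ p_1+6p_2).
$$
We claim that (4) has no solution on any neighbourhood of $0$. Since (4) is invariant under translations, no translate of the graph of $-w$ over such a neighbourhood is realizable.

Suppose that a solution exists. At $p=(1,1)$ we have $w=8$ and $\nabla w=(4,4)$. At $q=(1,3)$ we have $w=18$ and $\nabla w=(9,3)$. By Lemma 4, for small $t>0$, the set $\Lambda(tp)\Gamma(tp)$ contains $(4,4)$ and the set $\Lambda(tq)\Gamma(tq)$ contains $(9,3)$. Letting $t\to0$ along a subsequence, we obtain $\lambda^p,\lambda^q\in\Lambda(0)$ and $\gamma^p,\gamma^q\in\Gamma(0)$ with
$$
\lambda^p\gamma^p=(4,4),\qquad\lambda^q\gamma^q=(9,3).
$$
Put $a:=\lambda^p\gamma^q$ and $b:=\lambda^q\gamma^p$, so that $ab=(36,12)$. Inequality (4) for the pairs $(tp,0)$, $(tq,0)$ and $(0,tq)$ gives in the limit
$$
a_1+a_2\le8,\qquad b_1+3b_2=\frac{36}{a_1}+\frac{36}{a_2}\le18,\qquad a_1+3a_2\ge18 .
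$$
The first two inequalities force $a=(4,4)$, which contradicts the third.

Adding linear terms in further variables gives such an example for every $m\ge3$. The function $-w$ is a difference of two convex piecewise affine functions with negative gradients. After translation, the graphs of these two functions over compact sets are realizable by Theorem 6. Hence, among the functions on a compact box whose partial derivatives lie between two negative constants, realizability is membership in a vector space when $m=2$, by Theorem 4, and for no larger $m$.
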